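# A Short Proof That Adversarial Inference Is Efficient

Claude

*Autonomous unpublished manuscript*

A model that can be simulated can be estimated by asking a classifier to tell its output from real data and choosing the parameter at which the classifier does worst. The idea comes from the generative adversarial networks of Goodfellow et al. (2014). Kaji, Manresa, and Pouliot (2021, Proposition 1), henceforth KMP, show that the resulting estimator is as precise as maximum likelihood when the classifier is the oracle and simulations are plentiful.

The difficulty lies in the curvature of the criterion, because the parameter moves both the classifier and the simulated points. KMP's online appendix differentiates twice through this composition, which brings in the Jacobian of the simulator and the spatial and mixed derivatives of the density. Kaji, Manresa, and Pouliot (2023) and Shen, Chen, and Zhang (2022), the latter building on Biau et al. (2020), reach efficiency for trained classifiers by deriving a general asymptotic variance and then specializing it.

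This note starts from the observation that each half of the oracle criterion is exactly a negative log likelihood, one for the data and one for the simulation draws. The curvature then follows from the information equality, and the Hessian of the simulated half is never computed. The complete proof takes about a page. It uses only Taylor's theorem, dominated convergence, Markov's inequality, and the ordinary law of large numbers and central limit theorem.

We make explicit one textbook regularity condition, local domination of the Hessian, which KMP's printed statement does not list. Some condition of this kind is unavoidable: we show that without it the conclusion can fail even in the normal location model.

## I. Methodology

### A. *The Oracle Estimator*

Let $\{P_\theta:\theta\in\Theta\subset\mathbb R^k\}$ have densities $p_\theta$, and put $l_\theta=\log p_\theta$. We observe $n$ independent copies of $X\sim P_0=P_{\theta_0}$, whose density is $p_0$. Independently, we draw $m$ independent copies of a variable $Z$ such that $X^\theta=G(\theta,Z)$ has law $P_\theta$. Averages over the two samples are written $\mathbb P_n$ and $\tilde{\mathbb P}_m$. Dots denote derivatives in $\theta$.

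The oracle discriminator is $D^*_\theta=p_0/(p_0+p_\theta)$, taken to be $1/2$ where both densities vanish. Define

$$a_\theta=\log\big(2D^*_\theta(X)\big),\qquad b_\theta=\log\big(2-2D^*_\theta(X^\theta)\big).$$

The *oracle adversarial estimator* $\hat\theta$ minimizes over $\Theta$ the function

$$\mathbb M(\theta)=\mathbb P_n a_\theta+\tilde{\mathbb P}_m b_\theta. \tag{1}$$

This is KMP's criterion plus $\log 4$. The constant makes $a_{\theta_0}=b_{\theta_0}=0$.

### B. *Regularity*

To pass from the curvature at $\theta_0$ to the behavior of $\hat\theta$, one must control the sample criterion near $\theta_0$. We use the usual condition.

CONDITION D: *There are a ball $B\subset\Theta$ centered at $\theta_0$ and an integrable random variable $K$ such that, almost surely, $\ddot a_\theta$ and $\ddot b_\theta$ exist and have norm at most $K$ throughout $B$.*

This is the standard way to obtain the uniform convergence of sample Hessians on which a second-derivative argument such as KMP's rests (Newey and McFadden 1994, Lemma 2.4 and Theorem 3.1).[^1] It holds, for example, in a Gaussian model simulated as $\mu(\theta)+\Sigma(\theta)^{1/2}Z$ with smooth mean and smooth nonsingular covariance, where $K$ can be taken to be a polynomial in $(X,Z)$. We make no separate assumption about differentiating densities under the integral sign, and we do not assume a common support.

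## II. Theory

PROPOSITION 1: *Let $p_\theta(x)$ and $G(\theta,z)$ be twice differentiable, let Condition D hold, and let $J=-E[\ddot l_{\theta_0}(X)]$ be finite and positive definite.[^2] If $\hat\theta\xrightarrow{p}\theta_0$ and $n/m\to0$, then*

$$\sqrt n\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,J^{-1}).$$

*If instead $n/m\to\lambda<\infty$, the limit is $N\big(0,(1+\lambda)J^{-1}\big)$.*

The first assertion is KMP's. The factor $1+\lambda$ appears in Kaji, Manresa, and Pouliot (2023) and costs nothing extra here. Part A of the Appendix contains the whole proof.

The reason for the result is clearest when the densities are positive. In that case, for every $\theta$,

$$E\big[e^{-a_\theta}\big]=\int\frac{p_0+p_\theta}{2p_0}\,p_0=1,\qquad E\big[e^{-b_\theta}\big]=\int\frac{p_0+p_\theta}{2p_\theta}\,p_\theta=1. \tag{2}$$

Thus $e^{-a_\theta}$ is a family of densities relative to the law of $X$, and $e^{-b_\theta}$ is a family of densities relative to the law of $Z$. Both equal one at $\theta_0$, so both are correctly specified. The minimizer of (1) is a weighted maximum likelihood estimator for this pair of models, and an ordinary one when $n=m$.

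Let $S=\dot l_{\theta_0}(X)$ and $\tilde S=\dot l_{\theta_0}(X^{\theta_0})$. The two models have scores $S/2$ and $-\tilde S/2$, so each carries a quarter of the Fisher information. By the information equality, $\mathbb M$ has expected Hessian $J/2$ at $\theta_0$, whatever the simulator. Its gradient there is $-(\mathbb P_nS-\tilde{\mathbb P}_m\tilde S)/2$. The halves cancel, which suggests

$$\hat\theta-\theta_0=J^{-1}\big(\mathbb P_nS-\tilde{\mathbb P}_m\tilde S\big)+o_p(n^{-1/2}). \tag{3}$$

If one is willing to differentiate (2) twice under the expectation, this is the entire curvature calculation. The Appendix proves (3) without that liberty. It integrates against the midpoint density $(p_0+p_\theta)/2$, and the boundedness of the discriminator then supplies the dominating function.

Several ingredients are borrowed. Goodfellow et al. (2014) write the population criterion as a sum of two Kullback–Leibler divergences from the midpoint, and the link between such divergences and Fisher information goes back at least to Kullback and Leibler (1951). Passing to the midpoint to tame a likelihood ratio is familiar from Birgé and Massart (1993) and van de Geer (1993). The closing step completes a square, as in van der Vaart (1998, proof of Theorem 5.23). We have not seen the likelihood reading (2) of the unmodified sample criterion used before. It differs from the "maximum likelihood game" described by Goodfellow (2017), which changes the generator's loss.

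## III. Performance without Domination

Smoothness alone does not limit how fast the simulated points move with $\theta$. If some of them move fast enough, the minimizer can exploit them.

PROPOSITION 2: *Let $P_\theta=N(\theta,1)$, $\Theta=[-1,1]$, $\theta_0=0$, and $m=n^2$. There are an infinitely differentiable simulator $G$ and a constant $c>0$ such that $\hat\theta\xrightarrow{p}0$ but*

$$\Pr\big(|\hat\theta|\ge c/(\log n)^2\big)\to1.$$

This example meets every hypothesis of Proposition 1 except Condition D, with $J=1$, yet $\sqrt n\,|\hat\theta|$ diverges. KMP's statement must therefore be read as including a regularity condition on the simulator, although we do not claim that Condition D is the weakest possible. The construction is in part B of the Appendix and plays no role in the proof of Proposition 1.

## IV. Conclusion

With the oracle discriminator, adversarial estimation is likelihood estimation in two auxiliary models whose scores are, up to sign, half the original one. Efficiency follows from the information equality for those models. The simulator has no effect on the limit as long as the Hessian of the criterion is dominated, and it can destroy the parametric rate otherwise.

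## Appendix

### A. *Proof of Proposition 1*

Take $\theta_0=0$, and let $f$ stand for either $a$ or $b$. Put

$$u_\theta=2D^*_\theta-1\in[-1,1],\qquad U_\theta=u_\theta(X),\qquad \tilde U_\theta=u_\theta(X^\theta),$$

so that $a_\theta=\log(1+U_\theta)$ and $b_\theta=\log(1-\tilde U_\theta)$.

*Step 1: Taylor expansion.* Since $u_0$ is identically zero, so is its derivative in $x$, and the simulator drops out of the chain rule at $\theta=0$. Hence $U_\theta$ and $\tilde U_\theta$ have gradients $-S/2$ and $-\tilde S/2$ there. Using also $a_\theta=\log2-\log(1+e^{l_\theta(X)-l_0(X)})$, we get

$$\dot a_0=-\tfrac12S,\qquad \dot b_0=\tfrac12\tilde S,\qquad \ddot a_0=-\tfrac12\ddot l_0(X)-\tfrac14SS^T. \tag{A1}$$

As $\ddot a_0$ and $\ddot l_0(X)$ are integrable, $I=E[SS^T]=E[\tilde S\tilde S^T]$ is finite. By Taylor's theorem,

$$\rho_\delta=\sup_{0<\|\theta\|\le\delta}\|\theta\|^{-2}\,\big|f_\theta-\theta^T\dot f_0-\tfrac12\theta^T\ddot f_0\theta\big|$$

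is at most $K$ for small $\delta$ and tends to zero with $\delta$. Dominated convergence gives

$$E\rho_\delta\to0. \tag{A2}$$

*Step 2: Information equality.* Let $q_\theta=(p_0+p_\theta)/2$. Then $p_0=(1+u_\theta)q_\theta$, $p_\theta=(1-u_\theta)q_\theta$, and $\int u_\theta q_\theta=0$. With $\kappa(u)=(1+u)\log(1+u)-u$ and $0\log0=0$, it follows that

$$Ef_\theta=\int\kappa(\pm u_\theta)\,q_\theta=\tfrac12E\big[\kappa(\pm U_\theta)+\kappa(\pm\tilde U_\theta)\big], \tag{A3}$$

where the sign is plus for $a$ and minus for $b$. Here $0\le\kappa(u)\le u^2$ on $[-1,1]$, and $\kappa(u)\sim u^2/2$ as $u\to0$.

Because $a_\theta\le\log2$, we have $|U_\theta|=|e^{a_\theta}-1|\le2|a_\theta|$. Also $|U_\theta|\le1$. So for $\theta\in B$,

$$|U_\theta|\le\min\big\{1,\ \|\theta\|\|S\|+K\|\theta\|^2\big\}\le\|\theta\|\big(\|S\|+\sqrt K\big).$$

The last factor is square integrable. The same bound, with $\tilde S$ in place of $S$, holds for $|\tilde U_\theta|=|e^{b_\theta}-1|$. Dominated convergence in (A3) now gives, for each $h\in\mathbb R^k$,

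$$\lim_{t\to0}t^{-2}Ef_{th}=\tfrac14E\big[(h^TS/2)^2+(h^T\tilde S/2)^2\big]=\tfrac18h^TIh.$$

By (A2), on the other hand, $Ef_{th}=t\,h^TE\dot f_0+\tfrac12t^2h^TE[\ddot f_0]h+o(t^2)$. Comparing coefficients,

$$E\dot f_0=0,\qquad E\ddot f_0=I/4. \tag{A4}$$

Taking expectations in (A1) then shows that $ES=E\tilde S=0$ and $I=J$.

*Step 3: Completing the square.* Let $\bar\theta=J^{-1}(\mathbb P_nS-\tilde{\mathbb P}_m\tilde S)$ and $\|v\|_J^2=v^TJv$. By the central limit theorem, $\sqrt n\,\bar\theta\xrightarrow{d}N(0,(1+\lambda)J^{-1})$, where $\lambda=\lim n/m$.

Take any random $\theta_n\xrightarrow{p}0$ and any $\epsilon>0$. By Markov's inequality, the sample average of the absolute Taylor remainders of $f$ at $\theta_n$ exceeds $\epsilon\|\theta_n\|^2$ with probability at most $\Pr(\|\theta_n\|>\delta)+E\rho_\delta/\epsilon$. By (A2), that average is $o_p(1)\|\theta_n\|^2$. By (A4) and the law of large numbers, the sample average of $\ddot f_0$ tends to $J/4$. Therefore

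$$4\,\mathbb M(\theta_n)=\|\theta_n-\bar\theta\|_J^2-\|\bar\theta\|_J^2+o_p(1)\|\theta_n\|_J^2.$$

Apply this to $\hat\theta$ and to $\bar\theta$. With probability tending to one, $\bar\theta\in B$, so $\mathbb M(\hat\theta)\le\mathbb M(\bar\theta)$ and

$$\|\hat\theta-\bar\theta\|_J^2\le o_p(1)\big(\|\hat\theta\|_J^2+\|\bar\theta\|_J^2\big)\le o_p(1)\big(2\|\hat\theta-\bar\theta\|_J^2+3\|\bar\theta\|_J^2\big).$$

Moving the first term on the right to the left gives $\|\hat\theta-\bar\theta\|_J=o_p(1)\|\bar\theta\|_J=o_p(n^{-1/2})$. This is (3), and the proposition follows. ∎

### B. *Proof of Proposition 2*

Let $Z=(R,\Phi,T)$ have independent components, with $R>0$, $R^2\sim\chi^2_2$, $\Phi$ uniform on $(0,2\pi)$, and $T$ uniform on $(0,1)$. Define

$$G(\theta,Z)=\theta+\xi_\theta,\qquad \xi_\theta=R\cos(\Phi+\theta W),\qquad W=\exp(e^{1/T}).$$

This $G$ is infinitely differentiable. Given $T$, the angle is uniform modulo $2\pi$, so $\xi_\theta\sim N(0,1)$ and $G(\theta,Z)\sim P_\theta$.

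With $r=\log(p_\theta/p_0)$, the functions $\log(2D^*_\theta)$ and $\log(2-2D^*_\theta)$ equal $\mp r/2-\log\cosh(r/2)$. Here $r(X)=\theta X-\theta^2/2$ and $r(X^\theta)=\theta\xi_\theta+\theta^2/2$. Since $0\le\log\cosh t\le|t|$,

$$|a_\theta|\le|\theta|\big(|X|+\tfrac12\big),\qquad |b_\theta|\le|\theta|\big(R+\tfrac12\big), \tag{A5}$$

$$\mathbb M(\theta)\le\tfrac12\theta\big(\theta+\tilde{\mathbb P}_m\xi_\theta-\mathbb P_nX\big). \tag{A6}$$

*Consistency.* Averages of i.i.d. continuous random functions on a compact set, bounded by an integrable variable, converge uniformly in probability to their mean, which is continuous (Newey and McFadden 1994, Lemma 2.4). By (A5), this applies to both halves of $\mathbb M$. The limit is the sum of the Kullback–Leibler divergences of $P_0$ and $P_\theta$ from their midpoint. It is zero at $\theta=0$ and positive elsewhere, so $\hat\theta\xrightarrow{p}0$.

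*Rate.* Put $\delta=1/(7\log n)$, and call the $j$th draw *fast* if $T_j\le\delta$. By a union bound, with probability at least $1-1/m$ all the $T_j$ are at least $m^{-3}=n^{-6}$ apart. On $(0,\delta]$, both $e^{1/t}$ and the absolute value of its derivative are at least $n^7$. On that event and for large $n$, therefore, the fast frequencies $W_j$ all exceed $72/\delta$, and any two differ by a factor of at least five.

Any interval of length at least $9/W_j$ contains a closed interval of length $2/W_j$ on which $\cos(\Phi_j+\theta W_j)\le-1/2$. Start from $[\delta/8,\delta/4]$ and go through the fast draws in increasing order of $W_j$, each time passing to the leftmost such subinterval. Let $\theta^*$ be the left endpoint of the last one, and set $\theta^*=\delta/8$ off the event.

The point $\theta^*$ depends only on the $T_j$ and the fast $\Phi_j$. Given these, the remaining draws contribute independent standard normal values of $\xi_{\theta^*}$. On the event, each fast draw contributes at most $-R_j/2$. Hence

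$$\tilde{\mathbb P}_m\xi_{\theta^*}-\mathbb P_nX\le-\tfrac12\tilde{\mathbb P}_m\big[R\,\mathbf 1\{T\le\delta\}\big]+O_p(n^{-1/2})=-\tfrac12\delta\,ER+O_p(n^{-1/2}).$$

Since $ER=\sqrt{\pi/2}>1$, the left side is below $-\delta/2$ with probability tending to one. Then (A6) gives $\mathbb M(\hat\theta)\le\mathbb M(\theta^*)\le-\delta^2/64$. Finally, $E|X|+ER+1<4$, so (A5) gives $|\mathbb M(\hat\theta)|\le4|\hat\theta|$ with probability tending to one. Together these imply $\Pr(|\hat\theta|\ge\delta^2/256)\to1$. ∎

[^1]: The condition is also necessary for the two sample Hessians to stay bounded, almost surely and uniformly on $B$. If their averages stay bounded, the $n$th summand is $O(n)$ in supremum norm, and the second Borel–Cantelli lemma forces that norm to be integrable.

[^2]: KMP print the variance as $E[\ddot l_{\theta_0}]^{-1}$. The minus sign is evidently intended.
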